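# ASYMPTOTIC EXPANSIONS FOR PROXIMITY MAPS OF SEMIALGEBRAIC CONVEX SETS

Claude

*Autonomous unpublished manuscript*

Let $K_1,K_2$ be nonempty closed convex sets in Euclidean space $\mathbb R^d$, let $P_i$ be the proximity (nearest point) map of $K_i$, and put $Q=P_1P_2$. Cheney and Goldstein [1] proved that $Q^nx$ converges provided the distance between the sets is attained, and that it is attained for polyhedra. For semialgebraic sets, that is, sets described by finitely many polynomial inequalities, the proviso may fail, and the iterates then go to infinity [2]. It is shown here that for these sets the proviso can be dropped once finitely many elementary terms are subtracted from the iterates.

Specifically, write $\ell_0(t)=t$ and $\ell_{j+1}=\log\ell_j$. A finite, possibly empty, sum $\sum c_it^{\gamma_i}$ with $c_i\in\mathbb R^d$ and rational $\gamma_i\in(0,1]$ will be called a *fractional polynomial*. For semialgebraic $K_1,K_2$ there are fractional polynomials $p_0,\dots,p_d$ such that, with
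$$z(t)=p_0(t)+p_1(\log t)+p_2(\log\log t)+\cdots+p_d(\ell_d(t)),\tag{1}$$
**the sequence $Q^nx-z(n)$ converges for every $x$.** The function $z$ does not depend on $x$, and it vanishes exactly when the distance is attained. The convergence holds also for cyclic projection on any finite number of semialgebraic closed convex sets (Theorem 3). With "is bounded" in place of "converges," it holds for every semialgebraic map of $\mathbb R^d$ that is nonexpansive in some norm (Theorem 2). The iterated logarithms are unavoidable: $\ell_d$ occurs for a nonexpansive map, and $\ell_{d-2}$ for two convex sets when $d\ge3$ (Theorem 4). Applications to linear matrix inequalities and to stochastic games are given at the end.

The closest earlier result is that of Bewley and Kohlberg [3], who approximated the value of a finite $n$-stage stochastic game by a sum of fractional powers of $n$, with error $O(\log n)$. The plan of following an approximate solution of the recursion is theirs, and Lemma 2 is an analogue of their theorem. Theorem 2 reduces their error to $O(1)$. For piecewise linear nonexpansive maps, Kohlberg [4] showed that one linear term suffices. For nonexpansive maps definable in an o-minimal structure, Bolte, Gaubert and Vigeral [5] proved that $T^nx/n$ converges, but this limit is zero for $Q$. Bauschke, Douglas and Moursi [6] conjectured that the iterates of a nonexpansive map without fixed points converge in direction, and Ryu [7] gave a counterexample. The Corollary below proves the conjecture for semialgebraic maps. The new step is a change of time scale from $t$ to $\log t$. It yields a problem of the same kind with one more translation symmetry, and so can be repeated at most $d$ times.

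The following facts about semialgebraic sets and functions will be used [8]. Whatever is defined from them by a first-order formula is again semialgebraic. A semialgebraic function $\varphi:\mathbb R^N\to\mathbb R$ satisfies an identity $F(x,\varphi(x))=0$ with $F$ a nonzero polynomial. Outside the zero set of some nonzero polynomial, $\varphi$ is $C^1$ with semialgebraic partial derivatives.

Let $H_k$ be the set of germs at $+\infty$ of the functions $\varphi(\ell_0(t),\dots,\ell_k(t))$ with $\varphi$ semialgebraic. A vector function is said to lie in $H_k$ if its coordinates do. "Integrable" will mean absolutely integrable near $+\infty$. The first lemma is classical (see [9]).

**Lemma 1.** *Let $f\in H_k$ be real valued.*

(a) *$f$ is eventually $C^1$ and monotone, and $f'\in H_k$. If $f$ is bounded, then $f$ converges and $f'$ is integrable. If $f=O(t)$, then $f'$ is bounded.*

(b) *If $f\ne0$, then $f\sim c\,\ell_0^{r_0}\cdots\ell_k^{r_k}$ with $c\neq0$ and rational $r_j$.*

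(c) *$1/(\ell_0\cdots\ell_k)$ is not integrable, but $f/(\ell_0\cdots\ell_k)$ is integrable if $f\to0$.*

*Proof.* A nonzero polynomial in $\ell_0,\dots,\ell_k$ is asymptotic to its lexicographically leading term. Hence the curve $(\ell_0,\dots,\ell_k)$ eventually avoids any proper algebraic set, and every member of $H_k$ has eventually constant sign. Since $\ell_j'=1/(\ell_0\cdots\ell_{j-1})$, the chain rule gives $f'\in H_k$. Thus $f$ and $f'$ are eventually monotone, and (a) follows. In a polynomial relation $\sum a_i(\ell_0,\dots,\ell_k)f^i=0$, two of the nonzero terms must have a ratio with a finite nonzero limit. This gives (b). If $f\to0$, then (b) yields $f=O(\ell_k^{-\varepsilon})$ for some $\varepsilon>0$, and the substitution $s=\ell_k(t)$ proves (c). ∎

Until Lemma 3, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^d$. A map $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$.

**Lemma 2.** *Let $J(t,w)\in\mathbb R^d$ be semialgebraic in $(t,w)\in[1,\infty)\times\mathbb R^d$ and nonexpansive in $w$, and let $J(t,0)=O(t)$. Then there is a fractional polynomial $p$ for which*
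$$e_p(t)=J\big(t,\,p(t)-tp'(t)\big)-p(t)$$
*is bounded as $t\to\infty$.*

*Proof.* Start with $p^0=0$. If $e_{p^i}$ is unbounded, then by Lemma 1(b) there is a rational $\gamma_i>0$ such that $t^{-\gamma_i}e_{p^i}$ has a finite nonzero limit. By hypothesis $\gamma_0\le1$, and the $\gamma_i$ will decrease. With $p=p^i$, put
$$G^i(w)=\lim_{t\to\infty}t^{-\gamma_i}\big[J(t,\,p-tp'+t^{\gamma_i}w)-p\big].$$
The limit exists because the expression is bounded and semialgebraic in $t$. The map $G^i$ is nonexpansive and $G^i(0)\neq0$. Since $0\le1-\gamma_i<1$, the contraction principle gives a vector $c_i$ with $c_i=G^i((1-\gamma_i)c_i)$. Put $p^{i+1}=p^i+c_it^{\gamma_i}$. Then
$$t^{-\gamma_i}e_{p^{i+1}}\to G^i((1-\gamma_i)c_i)-c_i=0.$$
So either $e_{p^{i+1}}$ is bounded or $\gamma_{i+1}<\gamma_i$.

Suppose that the process never stops. We adapt the multiplicity argument from the Newton polygon method. Let $\Gamma_i$ be the additive group generated by $1,\gamma_0,\dots,\gamma_{i-1}$. For each coordinate $\nu$, choose a nonzero polynomial $F$ with $F(t,w,J_\nu(t,w))=0$. With $X=(w,y)\in\mathbb R^{d+1}$ and $p=p^i$, write
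$$F(t,\ p-tp'+w,\ p_\nu+y)=\sum_\mu a^i_\mu(t)X^\mu .$$
Each $a^i_\mu$ is a finite combination of powers of $t$ with exponents in $\Gamma_i$. Denote its highest exponent by $\deg a^i_\mu$, with $\deg 0=-\infty$. Replace $X$ by $t^{\gamma_i}X$, divide by the highest power of $t$, and let $t\to\infty$. The result is a nonzero polynomial $\Phi_i(X)$, whose monomials are the $X^\mu$ for which $\deg a^i_\mu+\gamma_i|\mu|$ is greatest. Moreover
$$\Phi_i(w,G^i_\nu(w))=0\quad\text{for all }w.\tag{2}$$

Put $\xi_i=((1-\gamma_i)c_i,\ c_{i,\nu})$. The polynomial at stage $i+1$ arises from that at stage $i$ by the substitution $X\mapsto X+t^{\gamma_i}\xi_i$. Hence the monomials of $\Phi_i(X+\xi_i)$ are the $X^\mu$ for which $\deg a^{i+1}_\mu+\gamma_i|\mu|$ is greatest. Let $X^\mu$ occur in $\Phi_i(X+\xi_i)$ and $X^{\mu'}$ in $\Phi_{i+1}$. Addition of the two maximality inequalities gives $(\gamma_i-\gamma_{i+1})(|\mu|-|\mu'|)\ge0$, so $|\mu'|\le|\mu|$. It follows that the degree of $\Phi_i$ is nonincreasing in $i$. It also follows that, once this degree has become constant, $\Phi_i(X+\xi_i)$ is homogeneous.

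Take $i$ so large that this has happened for every $\nu$, and choose $\nu$ with $G^i_\nu(0)\ne0$. Then $\Phi_i$ is not homogeneous. If it were, (2) would give $\Phi_i(w,\lambda G^i_\nu(w/\lambda))=0$ for all $\lambda>0$. For small $w$, the continuous function $\lambda G^i_\nu(w/\lambda)$ is nonconstant on $1\le\lambda\le2$. Thus $\Phi_i(w,\cdot)$ would vanish identically for all small $w$, which is impossible.

Now $\Phi_i(X)=\Psi(X-\xi_i)$ with $\Psi$ homogeneous, say of degree $D$. The part of $\Phi_i$ of degree $D-1$ is the derivative of $\Psi$ in the direction $-\xi_i$. This is not zero, since otherwise $\Phi_i=\Psi$. So $\Phi_i$ contains monomials $X^\mu$ and $X^{\mu'}$ of degrees $D$ and $D-1$, whence
$$\gamma_i=\deg a^i_{\mu'}-\deg a^i_\mu\in\Gamma_i .$$
The groups $\Gamma_i$ are therefore eventually constant. But a finitely generated group of rationals contains no infinite decreasing sequence of positive numbers. ∎

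A relation $A\subset\mathbb R^d\times\mathbb R^d$ is *m-accretive* if
$$\|x-\tilde x\|\le\|x-\tilde x+\lambda(a-\tilde a)\|\qquad\text{for all }(x,a),(\tilde x,\tilde a)\in A,\ \lambda>0,$$
and every vector has the form $x+a$ with $(x,a)\in A$. Such a relation is closed, and for each $\lambda>0$ its *resolvent* $J_\lambda:x+\lambda a\mapsto x$ is a nonexpansive map defined on all of $\mathbb R^d$ [10, Ch. II].

Let $L(A)$ be the linear space of pairs $(u,w)$ such that $A$ is invariant under translation by every real multiple of $(u,w)$. Such pairs satisfy $\|u\|\le\|u+w\|$. Hence $L(A)$ contains no pair $(u,-u)$ with $u\ne0$, and $\dim L(A)\le d$.

By a *track* of $A$ is meant a curve $Z=O(t)$, lying in some $H_j$, for which there is an integrable $\rho\in H_j$ with
$$(Z(t),\ \rho(t)-Z'(t))\in A\quad\text{for all large }t.$$
Thus a track solves $Z'+AZ\ni0$ up to an integrable error.

**Theorem 1.** *Let $A$ be semialgebraic and m-accretive, and let $k=d-\dim L(A)$. Then $A$ has a track $Z$ such that $Z-z$ is bounded, where $z=p_0(\ell_0)+\cdots+p_k(\ell_k)$ and the $p_j$ are fractional polynomials. Either $p_0\neq0$, or else $z=0$ and $A$ contains a pair $(y,0)$.*

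*Proof.* We use induction on $k$. For a fixed $(x,a)\in A$ one has $\|J_t0-x\|\le\|x+ta\|$. So Lemma 2 applies to $J(t,w)=J_tw$ and furnishes a fractional polynomial $p$. Define
$$A_t=\{(y,b):\ (p(t)+y,\ -p'(t)+b/t)\in A\}.$$
This relation is m-accretive, and its resolvent for $\lambda=1$ is
$$R_tw=J_t(p-tp'+w)-p .$$
By the choice of $p$, $R_t0$ is bounded. Hence $R_t$ converges pointwise to a semialgebraic map $R$. The convergence is uniform on bounded sets because the $R_t$ are nonexpansive. Put
$$B=\{(Rw,\ w-Rw):w\in\mathbb R^d\}.$$
Every pair in $B$ is a limit of pairs in $A_t$ as $t\to\infty$, and every such limit lies in $B$. In particular $B$ is m-accretive, and it is semialgebraic.

A rate of convergence is also needed. With $|\cdot|$ the Euclidean norm, let $r(t)$ be the supremum of the $r\le t$ such that $|R_tw-Rw|\le1/r$ whenever $|w|\le r$. This function is semialgebraic and tends to infinity. Hence, for some $\varepsilon>0$ and all large $t$,
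$$|R_tw-Rw|\le t^{-\varepsilon}\quad\text{whenever }|w|\le t^{\varepsilon}.\tag{3}$$

Let $U=\{u:(u,0)\in L(A)\}$, and let $W$ be the set of second components of members of $L(A)$. Then $\dim U+\dim W=\dim L(A)$. Let $v$ be the coefficient of $t^1$ in $p$. Put $q=p-vt$ if $v\in U$, and $q=p$ otherwise.

First, the case $q=0$. Then $p=vt$ with $v\in U$. Since $(R_t0,-R_t0)\in A_t$, the pair $(R_t0,\ -v-R_t0/t)$ lies in $A$. Letting $t\to\infty$ gives $(R0,-v)\in A$. So $Z=R0+vt$ is a track with $\rho=0$, and the theorem holds with $z=vt$.

Now let $q\ne0$, with leading term $ut^\alpha$. We claim that
$$\dim L(B)>\dim L(A).\tag{4}$$
If $(u_1,w_1)\in L(A)$, then $(u_1,tw_1)$ and $(u_1/t,w_1)$ lie in $L(A_t)$. Passing to the limit shows that $U\times W\subset L(B)$.

A further symmetry comes from shifting the time. Fix a real $\theta$ and put $\tau=t+\theta t^{1-\alpha}$. By the mean value theorem, as $t\to\infty$,
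$$\tau/t\to1,\qquad q(\tau)-q(t)\to\theta\alpha u,\qquad t\,[q'(\tau)-q'(t)]\to\theta\alpha(\alpha-1)u .$$
Given $(y,b)\in B$, choose $(y_\tau,b_\tau)\in A_\tau$ tending to it. The function $p-q$ takes its values in $U$ and has constant derivative. The definition of $A_t$ therefore gives
$$\Big(y_\tau+q(\tau)-q(t),\ \ \frac t\tau b_\tau-t\,[q'(\tau)-q'(t)]\Big)\in A_t .$$
In the limit, $(y+\theta\alpha u,\ b+\theta\alpha(1-\alpha)u)\in B$. Thus $(u,(1-\alpha)u)\in L(B)$.

This pair is not in $U\times W$. If $\alpha=1$, then $u=v\notin U$. If $\alpha<1$, membership would put $(u,0)$ and $(0,u)$ in $L(B)$, and with them $(u,-u)$, which is impossible. This proves (4). In particular the present case cannot arise when $k=0$.

By induction, $B$ has a track $Y(s)$ in some $H_j$, with error $\sigma(s)$, such that
$$Y(s)=p_1(s)+p_2(\ell_1(s))+\cdots+p_k(\ell_{k-1}(s))+O(1).$$
Put $\omega=Y+\sigma-Y'$. Then $Y=R\omega$, and $\omega(s)=O(s)$ by Lemma 1. With $s=\log t$, define
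$$\eta(t)=R_t\omega(s)-R\omega(s),\qquad Z(t)=p(t)+Y(s)+\eta(t).$$
These curves lie in $H_{j+1}$, and $\eta=O(t^{-\varepsilon})$ by (3). Since $Y+\eta=R_t\omega$, the pair $(Y+\eta,\ \sigma-Y'-\eta)$ lies in $A_t$. That is,
$$\Big(Z,\ -p'(t)+\frac{\sigma(s)-Y'(s)-\eta(t)}t\Big)\in A .$$
As $Z'=p'+Y'(s)/t+\eta'$, the second component equals $\rho-Z'$, where
$$\rho(t)=\frac{\sigma(\log t)}t-\frac{\eta(t)}t+\eta'(t).$$
The first term is integrable because $\sigma$ is, the second by the bound on $\eta$, and the third by Lemma 1(a). So $Z$ is a track of $A$ of the required form, with $p_0=p\neq0$. ∎

**Theorem 2.** *Let $T:\mathbb R^d\to\mathbb R^d$ be semialgebraic and nonexpansive in some norm. Then there is a unique function $z$ of the form* (1) *such that $T^nx-z(n)$ is bounded for every $x$. If $T$ has a fixed point, then $z=0$. Otherwise $p_0\ne0$.*

*Proof.* The graph of $A=I-T$ is m-accretive. The required inequality follows from the triangle inequality, and $2x-Tx=w$ is solvable by the contraction principle.

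Let $Z$ be any track of $A$, so that $\rho=Z'+Z-TZ$ is integrable. For large $n$ put
$$\varepsilon_n=Z(n+1)-TZ(n)=\int_n^{n+1}[Z'(t)-Z'(n)]\,dt+\rho(n).$$
By Lemma 1, the coordinates of $Z'$ are eventually monotone and bounded, and those of $\rho$ are eventually monotone and integrable. Hence $\sum\|\varepsilon_n\|<\infty$. Since
$$\|T^{n+1}x-Z(n+1)\|\le\|T^nx-Z(n)\|+\|\varepsilon_n\|,$$
we conclude:
$$\|T^nx-Z(n)\|\ \text{ has a finite limit, for every }x\text{ and every track }Z.\tag{5}$$
Theorem 1 now gives the existence of $z$. The functions $\ell_j^\gamma$ with $\gamma>0$ are unbounded and have distinct orders of growth, so $z$ is unique. If $T$ has a fixed point, then $z=0$ by uniqueness. If it has none, then $p_0\ne0$ by Theorem 1. ∎

**Corollary.** *If such a map $T$ has no fixed point, there are a rational $\alpha\in(0,1]$ and a vector $u\ne0$ such that $n^{-\alpha}T^nx\to u$ for every $x$. In particular $T^nx/\|T^nx\|\to u/\|u\|$.*

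Here $ut^\alpha$ is the leading term of $p_0$. A rotation shows that the bounded sequence in Theorem 2 need not converge. For proximity maps there is an additional inequality, of the kind called angle-boundedness by Brezis and Browder [11]. In Lemma 3 and Theorem 3 the norm is Euclidean.

**Lemma 3.** *Let $Q$ be a product of $m$ proximity maps of closed convex sets, and let $A=I-Q$. Then for all $x,y,w$,*
$$\langle Ay-Aw,\ w-x\rangle\le\tfrac12m^2\big(\|x-y\|^2-\|Qx-Qy\|^2\big).$$

*Proof.* Let $x_i$ be the image of $x$ under the first $i$ maps applied, and put $n_i(x)=x_{i-1}-x_i$. Use the same notation for $y$ and $w$. Set
$$a_i=n_i(y)-n_i(x),\qquad b_i=n_i(w)-n_i(x),\qquad s_i=\langle a_i,\ y_i-x_i\rangle .$$
By the characterization of nearest points [1], $s_i\ge0$ and
$$\langle n_i(y),w_i-y_i\rangle+\langle n_i(w),x_i-w_i\rangle+\langle n_i(x),y_i-x_i\rangle\le0 .$$
The last inequality says that $\langle a_i-b_i,\ w_i-x_i\rangle\le s_i$. Since $Ay-Aw=\sum(a_i-b_i)$ and $w-x=w_i-x_i+\sum_{j\le i}b_j$, we obtain
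$$\langle Ay-Aw,\ w-x\rangle\le\sum_is_i+\sum_{j\le i}\langle a_i,b_j\rangle-\sum_{j\le i}\langle b_i,b_j\rangle .$$
By the Cauchy–Schwarz inequality, the middle sum is at most $\frac12m^2\sum\|a_i\|^2+\frac12\sum\|b_i\|^2$. The last sum equals $\frac12\|\sum b_i\|^2+\frac12\sum\|b_i\|^2$. So the right side is at most $\sum s_i+\frac12m^2\sum\|a_i\|^2$. Finally, $y_{i-1}-x_{i-1}=y_i-x_i+a_i$, whence
$$\|x-y\|^2-\|Qx-Qy\|^2=\sum_i(2s_i+\|a_i\|^2).\qquad∎$$

**Theorem 3.** *Let $K_1,\dots,K_m$ be nonempty closed convex semialgebraic sets in Euclidean space $\mathbb R^d$, and let $Q=P_1\cdots P_m$ be the product of their proximity maps. Then there is a unique function $z$ of the form* (1) *such that $Q^nx-z(n)$ converges for every $x$.*

*When $m=2$, $z=0$ if and only if the distance between the sets is attained. If it is not attained, the leading term of $z$ is $ut^\alpha$, where $0<\alpha<\frac12$ and $u$ is a nonzero recession direction of both sets.*

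*Proof.* The map $Q$ is semialgebraic, and it is nonexpansive by [1, Theorem 3]. Let $z$ be given by Theorem 2, and let $Z\in H_k$ be a track of $A=I-Q$ with $Z-z$ bounded. By Lemma 1, $Z-z$ converges. Put $x_n=Q^nx$ and $y_n=x_n-Z(n)$. It suffices to prove that the bounded sequence $y_n$ converges.

With $\varepsilon_n$ as in the proof of Theorem 2, the nonnegative numbers
$$\delta_n=\|x_n-Z(n)\|^2-\|Qx_n-QZ(n)\|^2=\|y_n\|^2-\|y_{n+1}+\varepsilon_n\|^2$$
have a finite sum. Put $\lambda(t)=\ell_0(t)\cdots\ell_k(t)$ and
$$S_tc=J_{\lambda(t)}\big(Z(t)+\lambda(t)AZ(t)+c\big)-Z(t).$$
Each $S_t$ is nonexpansive and fixes $0$. For fixed $c$, the curve $t\mapsto S_tc$ is bounded and lies in $H_k$. By the definition of the resolvent,
$$A(Z+S_tc)=AZ+\frac{c-S_tc}{\lambda(t)}.\tag{6}$$
Apply Lemma 3 with $x_n$, $Z(n)$ and $Z(n)+S_ny_n$ in the roles of $x$, $y$ and $w$. By (6),
$$\frac{\|y_n-S_ny_n\|^2}{\lambda(n)}\le\tfrac12m^2\delta_n .$$
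Since $\sum1/\lambda(n)=\infty$, there is a subsequence along which $y_n-S_ny_n\to0$ and $y_n$ tends to a point $c$. Along it $S_nc\to c$. Hence $S_tc\to c$ as $t\to\infty$, by Lemma 1(a).

Put $\tilde Z=Z+S_tc$. By (6),
$$\tilde Z'+A\tilde Z=(Z'+AZ)+\frac d{dt}S_tc+\frac{c-S_tc}{\lambda(t)} .$$
The last two terms are integrable by Lemma 1(a) and (c), so $\tilde Z$ is a track. By (5), $\|x_n-\tilde Z(n)\|=\|y_n-S_nc\|$ has a limit. The subsequence shows that this limit is $0$. Thus $y_n\to c$.

Let $m=2$. The fixed points of $Q$ are the points of $K_1$ nearest to $K_2$ [1, Theorem 2], so Theorem 2 gives the criterion for $z=0$. For $n\ge1$, the characterization of nearest points gives
$$\|x_n-P_2x_n\|^2\ge\|x_n-x_{n+1}\|^2+\|x_{n+1}-P_2x_{n+1}\|^2 .$$
Hence $\sum\|x_n-x_{n+1}\|^2<\infty$, so $x_n=o(\sqrt n)$ and $\alpha<\frac12$. Also $x_n-P_2x_n$ is bounded. Thus $n^{-\alpha}x_n$ and $n^{-\alpha}P_2x_n$ both tend to $u$, which is therefore a recession direction of both sets. ∎

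The two inequalities on which Lemma 3 rests hold also for subgradients of convex functions. The first assertion of Theorem 3 is therefore true for products of proximal maps of closed proper convex semialgebraic functions.

**Theorem 4.** (a) *For each $d\ge3$ there are two closed convex semialgebraic sets in $\mathbb R^d$ for which $p_{d-2}\ne0$ in Theorem 3.*

(b) *For each $d\ge1$ there is a semialgebraic map of $\mathbb R^d$, nonexpansive in the maximum norm, for which $p_d\ne0$ in Theorem 2.*

*Proof.* (a) For $\xi\in(0,\infty)^{d-1}$ put
$$f(\xi)=\sum_{j=1}^{d-1}\frac1{(\xi_1\cdots\xi_{j-1})^3\,\xi_j}.$$
Each term is logarithmically convex, hence so is $f$, and $\sqrt{2f}$ is convex. Let $K_2$ be the epigraph of $\sqrt{2f}$. It is closed, since $f\to\infty$ at each finite boundary point of the orthant. Let $K_1$ be the hyperplane $\mathbb R^{d-1}\times\{0\}$.

As in [12], the iterates $(\xi(n),0)$ are those of the proximal method for $f$. Indeed $\xi(n)$ minimizes $\|\xi-\xi(n-1)\|^2+2f(\xi)$, so $\xi(n)-\xi(n-1)=-\nabla f(\xi(n))$. The coordinates are thus positive and increasing for $n\ge1$, and
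$$\xi_j(n)-\xi_j(n-1)=\frac{1+\theta_j(n)}{(\xi_1\cdots\xi_{j-1})^3\,\xi_j^2},\qquad0\le\theta_j(n)=O(\xi_j^{-2}),$$
where the coordinates on the right are evaluated at $n$.

We show by induction on $j$ that $\xi_1^3\sim3n$ and that $\xi_j^3\sim\ell_{j-1}(n)$ for $j\ge2$. Given this for the earlier coordinates, the series $\sum_n(\xi_1\cdots\xi_{j-1})^{-3}$ diverges, and so $\xi_j\to\infty$. Therefore
$$\xi_j(n)^3-\xi_j(n-1)^3\sim3(\xi_1\cdots\xi_{j-1})^{-3}.$$
The right side is $3$ when $j=1$, and is asymptotic to $\ell_{j-1}'(n)$ when $j\ge2$. Summation completes the induction. In particular $\xi_{d-1}(n)\sim\ell_{d-2}(n)^{1/3}$.

(b) Let $\Omega$ be the convex set defined by $x_d\ge1$ and $x_{j-1}\ge2d\,x_j^2$ for $2\le j\le d$. On $\Omega$ put $\Pi_j=x_1\cdots x_{j-1}$ and
$$T_j(x)=x_j+\frac{1+1/x_j}{\Pi_j}.$$
There $x_1\ge\cdots\ge x_d\ge1$, and
$$\partial_jT_j=1-\frac1{\Pi_jx_j^2}\ge0,\qquad\sum_{i<j}|\partial_iT_j|\le\frac2{\Pi_j}\sum_{i<j}\frac1{x_i}\le\frac1{\Pi_jx_j^2}.$$
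So each $T_j$ is 1-Lipschitz on $\Omega$ for the maximum norm. McShane's formula $\inf_{y\in\Omega}(T_j(y)+\|x-y\|_\infty)$ extends it semialgebraically to $\mathbb R^d$ with the same constant.

The curve with coordinates $Z_j=\ell_{j-1}+\ell_j$ lies eventually in $\Omega$, and
$$T_j(Z)-Z_j=\ell_{j-1}'\big(1+\ell_{j-1}^{-1}+O(\ell_{j-1}^{-3/2})\big)=Z_j'+O\big(\ell_{j-1}'\,\ell_{j-1}^{-3/2}\big).$$
The error is integrable, so $Z$ is a track of $I-T$. By (5), $z=Z$, and its last coordinate contains $\ell_d$. ∎

For two convex sets, the greatest possible depth of the logarithms thus lies between $d-2$ and $d$. Its exact value is not determined here.

**Linear matrix inequalities.** Consider the condition that $M_0+\sum x_iM_i$ be positive semidefinite, the $M_i$ being real symmetric matrices. Give the symmetric matrices the trace inner product. Let $K_1$ be the affine space of all matrices $M_0+\sum x_iM_i$, and let $K_2$ be the positive semidefinite cone. Then $P_1$ is a least squares fit, and $P_2$ replaces negative eigenvalues by zero.

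In contrast to the linear inequalities of [1], the distance need not be attained. For example, the matrices $\begin{pmatrix}x&1\\1&0\end{pmatrix}$ come arbitrarily close to $K_2$ without meeting it. Theorem 3 covers every case. If the distance is attained, the iterates converge. If it is not, they converge after subtraction of $z(n)$. In that event the leading coefficient of $z$ is a nonzero positive semidefinite combination of $M_1,M_2,\dots$, the same for all starting points.

**Stochastic games.** Consider a two-person zero-sum stochastic game with $d$ states and finitely many actions. The vector $V_n$ of values of the total payoff over $n$ stages is $T^n0$, where $T$ is Shapley's operator [13]. This operator is semialgebraic and nonexpansive in the maximum norm. It also commutes with the addition of multiples of $(1,\dots,1)$, so $\dim L(I-T)\ge1$. Theorems 1 and 2 give fractional polynomials $p_j$ such that
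$$V_n=p_0(n)+p_1(\log n)+\cdots+p_{d-1}(\ell_{d-1}(n))+O(1).$$
The terms after the first account for all of the unbounded part of the error $O(\log n)$ in [3].
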